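# The Price of Invariance: Tight Accuracy Bounds for Dynamic Anonymization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*Dynamic anonymization* (Xiao and Tao, SIGMOD 2008) answers each counting query with an interval computed from an anonymized table chosen for that query. The tables must be *m-invariant*, which limits an adversary's confidence to $1/m$. This paper determines the worst-case accuracy of the approach, over all choices of bucketization and query algorithm.

Fix $m\ge2$, the number $d\ge2$ of quasi-identifiers, and the size $s$ of the sensitive domain. Consider anonymizable microdata with at most $n$ tuples on which some database achieves confidence $1/m$ with intervals of length at most $W$, where $W$ lies between a sufficiently large constant and $n$. If $s=m$, dynamic anonymization achieves length $O(W)$. If $s>m$, its worst-case length is $\Theta(W^{1/d}n^{1-1/d})$, *the same as for a single static release*.

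The loss is caused by invariance itself. We construct tables on which even 2-invariance forces length $\Omega(n^{1-1/d})$, whereas allowing each tuple two signatures gives length $O(1)$ at confidence $1/m$. The results hold for both anatomy and generalization by minimum bounding rectangles.

**Keywords:** Privacy, Statistical Database, m-Invariance, Lower Bound, Latin Rectangle

## 1. INTRODUCTION

A statistical database (StatDB) answers aggregate queries on a table of personal records, called the *microdata*. An adversary may know everyone's *quasi-identifier* (QI) values, such as age and zipcode. The StatDB must keep that adversary from guessing anyone's *sensitive* value with confidence above $1/m$.

Xiao and Tao [16] achieve this by dividing the tuples into groups, each holding at least $m$ distinct sensitive values, and hiding who owns which value in a group. Their StatDB picks a new division for every query. The restriction, called *m-invariance* [15], is that a tuple's *signature*, the set of values in its group, never changes.

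The first division therefore fixes a *bucketization* of the tuples by signature. The anatomy algorithm of [16] is optimal for a given bucketization, and the authors note that the optimum depends on this choice. We ask how accurate the best bucketization is, compared with what the privacy guarantee permits.

### 1.1 Invariance vs. Privacy

Table 1 describes six people, one for each combination of age and zipcode.

| | Zipcode 0 | Zipcode 1 | Zipcode 2 |
|---|---|---|---|
| **Age 1** | flu | ulcer | asthma |
| **Age 2** | ulcer | asthma | flu |

**Table 1: Microdata forming a Latin rectangle**

Grouping by rows answers every query on age and disease exactly. Grouping by columns does the same for zipcode and disease. Invariance forbids using both, since rows and columns have different signatures. Yet exactly two tables agree with both groupings: Table 1, and Table 1 with its rows exchanged. An adversary who sees both still has confidence only $1/2$.

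Now tile a grid with $k\times k$ copies of Table 1. A StatDB that switches between rows and columns answers all these queries exactly, and answers every other range query with an interval of length at most 24. For an invariant StatDB, consider the queries that count one disease at one age, or at one zipcode, of the table. Their true answers are at most $k$. We will show that their intervals have average length at least $\sqrt3\,k/5>k/3$ under *every* bucketization.

### 1.2 Dynamic vs. Static Anonymization

The example has $n=6k^2$ tuples, so invariance costs a factor of order $\sqrt n$. In the plane it cannot cost more. We prove that whenever a StatDB with confidence $1/m$ has intervals of length at most $W\ge1$, a *single* grouping achieves $O(W^{1/d}n^{1-1/d})$, provided that the table can be grouped at all. Here the number $d$ of QI attributes and the size $s$ of the sensitive domain are fixed. Table 2 gives the complete picture.

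| | $s=m$ | $s>m$ |
|---|---|---|
| Best static release | $\Theta(W^{1/d}n^{1-1/d})$ | $\Theta(W^{1/d}n^{1-1/d})$ |
| Best $m$-invariant StatDB | $\Theta(W)$ | $\Theta(W^{1/d}n^{1-1/d})$ |

**Table 2: Worst-case interval length when confidence $1/m$ permits length $W$ (fixed $d\ge2$, $m$, $s$; see Theorem 1)**

### 1.3 Contributions and Paper Organization

Our main contribution is the lower right entry of Table 2. For all $d,m\ge2$, we construct microdata with only $m+1$ sensitive values on which every 2-invariant StatDB is inaccurate, even for queries on one QI attribute. On the same data, a non-invariant StatDB with confidence $1/m$ is exact on all queries involving fewer than $d$ QI attributes. The proof combines a roots-of-unity argument with a technique that lifts a Latin rectangle to any dimension without adding sensitive values. Second, we prove the matching static upper bound. Finally, we show that invariance costs only a constant factor when $s=m$.

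These are worst-case results, and they do not conflict with the experiments of [16] on census data. The constants in the main lower bound are explicit for $d=2$, and very small for $d\ge3$.

Section 2 discusses earlier work, and Section 3 recalls the model. Section 4 defines our benchmark and states the main theorem. Section 5 proves the upper bound. Section 6 develops the lifting technique, and Section 7 derives the lower bound. Section 8 treats $s=m$ and completes the proof. Section 9 concludes.

## 2. RELEVANCE TO PREVIOUS WORK

**Multiple Anonymized Versions.** The closest work is [16]. Its negative result is the NP-hardness of finding an optimal generalization within a given bucketization. Our lower bound holds regardless of computing power, ranges over all bucketizations, and also covers anatomy [14].

Uncoordinated releases are vulnerable to intersection attacks [5, 15], which is the reason for invariance. It is also known that suitably checked collections of views or marginals can be released together [8, 17], and our accurate StatDB is in that spirit. To our knowledge, no earlier work bounds the accuracy lost by insisting on invariance. Attacks by stronger adversaries, such as equivalence attacks [7] and minimality attacks [13], concern privacy rather than accuracy.

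**Accuracy Lower Bounds.** Reconstruction and discrepancy arguments [3, 10] give error bounds for all mechanisms meeting a privacy definition, so they do not separate invariant mechanisms from others. Aggarwal [1] studies the degradation of one generalized table in high dimensions. We work in fixed dimension and allow unlimited versions.

**Geometric Partitions.** The quantity $n^{1-1/d}$ is familiar from spanning trees with low crossing number [2]. The factor $W^{1/d}$ parallels Proinov's inequality between discrepancy and integration error [11]. Our upper bound uses a similar grid decomposition, together with flow rounding of the kind used by Knuth [9]. The additional task is to place every tuple in a group of at least $m$ distinct values.

**Discrete Tomography.** We borrow two ideas from this area. Sums of one-variable functions certify what axis projections determine [4], and products of difference operators generate arrays with zero line sums [6]. Our use of a primitive root of unity follows the classical Mirsky–Newman argument on covering the integers by residue classes.

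## 3. PRELIMINARIES

The microdata $T$ has $n$ tuples. A tuple $t$ has real QI values $t[1],\dots,t[d]$ and a sensitive value $\tau(t)$ from a domain of size $s$. Different tuples may share QI values. Throughout, $s\ge m\ge2$.

A *query* $(R,V)$ counts the tuples that lie in the box $R$ and have a sensitive value in the set $V$. Each side of $R$ is a closed interval or the whole line. We identify a box with the set of tuples in it, and write $n_v(X)$ for the number of tuples in $X$ with value $v$. A *slice* is a box that fixes one QI attribute and leaves the others free.

### 3.1 Anonymized Versions

The notions in this section are from [15, 16].

**DEFINITION 1 ($m$-UNIQUENESS).** A partition of $T$ into groups is *$m$-unique* if every group has at least $m$ tuples and repeats no sensitive value. A tuple's *signature* is the set of values in its group. The table is *$m$-eligible* if $n_v(T)\le n/m$ for all $v$. □

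Eligibility is clearly necessary for an $m$-unique partition to exist.

A partition defines an *anonymized version* of $T$. *Anatomy* reveals the QI vectors and the sensitive values of each group, but not their correspondence. *Generalization* reveals the sensitive values and the group's minimum bounding rectangle (MBR). The *result interval* of a query runs from its smallest to its largest answer over all tables that could have produced the version.

We say that a box *settles* a group if the group's MBR is inside the box or disjoint from it. We need only two facts, both immediate in either framework.

* **(F1)** If sensitive values are permuted within groups, the answer on the resulting table lies in the result interval.
* **(F2)** The length of the result interval is at most the number of tuples in unsettled groups.

### 3.2 m-Invariance

**DEFINITION 2 ($m$-INVARIANCE).** A StatDB is *$m$-invariant* if it answers every query with the result interval of an $m$-unique partition, and each tuple has the same signature in all these partitions. A *bucket* $B$ consists of all tuples with a given signature $K_B$. □

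In every version, each group lies in one bucket $B$ and holds each value of $K_B$ once. Renaming the values in $B$ by a permutation of $K_B$ therefore permutes values within groups, in all versions simultaneously. Define the *imbalance* of $B$ in a box $R$ as
$$e_B(R)=\max_{u\in K_B}n_u(B\cap R)-\min_{u\in K_B}n_u(B\cap R).$$
The next lemma is the lower-bound half of [16, Lemma 7] for single-value queries.

**LEMMA 1.** *An $m$-invariant StatDB answers $(R,\{v\})$ with an interval of length at least $\sum_{B:\,v\in K_B}e_B(R)$.*

**PROOF.** In each bucket with $v\in K_B$, exchange $v$ with a value of $K_B$ that is most frequent in $B\cap R$. Alternatively, exchange it with a least frequent one. The answers on the two resulting tables differ by the stated sum, and (F1) applies to both. □

## 4. SAFE STAT. DB.

Our benchmark should not depend on any anonymization method. We therefore regard a StatDB for $T$ as any assignment of intervals to queries such that each interval contains the true answer. Its *width* is the largest interval length. For a randomized or adaptive system, we consider the answers in one run.

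**DEFINITION 3 ($m$-SAFETY).** A StatDB for $T$ is *$m$-safe* if there is a probability distribution on assignments of sensitive values to the tuples of $T$ such that:

1. under every assignment in its support, every query has its answer in the returned interval;
2. for every tuple $t$ and value $v$, the probability $p_t(v)$ that $t$ receives $v$ is at most $1/m$. □

Consider an adversary who knows the QI values and has seen all answers. The posterior distribution of this adversary satisfies Condition 1, so $m$-safety is necessary for confidence at most $1/m$. Our upper bounds assume only this weak condition. The accurate StatDB of Section 7 will have a stronger guarantee.

In an $m$-safe StatDB of width at most $W$, the interval for $(R,\{v\})$ contains both the true answer and the expected answer. Hence
$$\Big|\,n_v(R)-\sum_{t\in R}p_t(v)\Big|\le W. \tag{1}$$
This holds for any product $R$ of intervals, closed or not, since such a product selects either no tuples or the same tuples as a closed box.

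For $m$-eligible $T$, let $\mathrm{opt}_m(T)$ and $\mathrm{dyn}_m(T)$ be the least widths of an $m$-safe and an $m$-invariant StatDB, respectively. Let $\mathrm{sta}_m(T)$ be the least width obtainable from one $m$-unique partition. Renaming the values of each bucket uniformly at random shows that invariance implies safety. Thus
$$\mathrm{opt}_m(T)\le \mathrm{dyn}_m(T)\le \mathrm{sta}_m(T).$$

**THEOREM 1.** *Fix $d\ge2$, $s\ge m\ge2$, and either anonymization framework. There is a constant $W_0$ such that the following holds whenever $n\ge W\ge W_0$. Over all $m$-eligible tables with at most $n$ tuples and $\mathrm{opt}_m(T)\le W$:*

1. *the maximum of $\mathrm{sta}_m(T)$ is $\Theta(W^{1/d}n^{1-1/d})$;*
2. *the maximum of $\mathrm{dyn}_m(T)$ is $\Theta(W)$ if $s=m$, and $\Theta(W^{1/d}n^{1-1/d})$ if $s>m$.*

*All constants depend only on $d$, $m$ and $s$.*

## 5. STATIC STAT. DB.

This section converts any safe StatDB into one partition. Section 5.1 solves a one-dimensional problem, and Section 5.2 reduces the general case to it.

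### 5.1 Grouping Along an Order

Arrange the tuples in any order, and let $T_c$ consist of the first $c$. A group *straddles* the cut $c$ if it has tuples both inside and outside $T_c$. Given probabilities $p_t(v)\le1/m$ with $\sum_vp_t(v)=1$, and a number $\Delta\ge1$, call $c$ *good* if
$$\Big|n_v(T_c)-\sum_{t\in T_c}p_t(v)\Big|\le\Delta\quad\text{for all }v.$$

**LEMMA 2.** *If $T$ is $m$-eligible and the cut $n$ is good, then $T$ has an $m$-unique partition in which each good cut is straddled by at most $16s\Delta$ groups.*

**PROOF.** Let $g=\lfloor n/m\rfloor$. We first choose signatures $K_1,\dots,K_g$, and then fill them with tuples. Write $\sigma_v(i)$ for the number of sets among $K_1,\dots,K_i$ containing $v$.

*Rounding.* Divide the first $mg$ tuples into consecutive batches of $m$. Let $y_i(v)$ be the sum of $p_t(v)$ over batch $i$, so that $y_i(v)\le1$ and $\sum_vy_i(v)=m$.

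Consider the following flow. A source sends $m$ units to each node $i$. Node $i$ sends $y_i(v)$ units to node $(i,v)$, which sends $\sum_{i'\le i}y_{i'}(v)$ units to $(i+1,v)$. All nodes $(g+1,v)$ are identified with the sink. By the integrality theorem for flows [12], there is an integral flow whose value on each arc is the floor or ceiling of the original value.

Put $v$ in $K_i$ if the arc from $i$ to $(i,v)$ carries one unit. Then $|K_i|=m$, and $\sigma_v(i)$ is within 1 of $\sum_{i'\le i}y_{i'}(v)$. Fewer than $m$ tuples contribute less than 1 to any sum of $p_t(v)$. So every good cut $c$ satisfies
$$\sum_v\big|\sigma_v(\lfloor c/m\rfloor)-n_v(T_c)\big|\le s(\Delta+2)\le3s\Delta. \tag{2}$$

*Repairing the totals.* Suppose $\sigma_v(g)>n_v(T)$. Since $mg\le n$, some $u$ has $\sigma_u(g)<n_u(T)$, and eligibility gives $n_u(T)\le g$. Choose sets $K\ni v$ and $K'\not\ni u$ from our list. If $u\notin K$, replace $v$ by $u$ in $K$. Otherwise $K$ and $K'$ are different sets of equal size, so there is $x\in K'\setminus K$. In that case, replace $v$ by $x$ in $K$, and $x$ by $u$ in $K'$.

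Either step lowers $\sigma_v(g)$ by one, raises $\sigma_u(g)$ by one, and preserves the other totals. It changes at most four memberships. By (2) with $c=n$, after at most $3s\Delta$ steps no value is overused.

Next insert the $n-mg<m$ missing occurrences into sets that lack them, which is possible because $n_v(T)\le g$. Altogether at most $13s\Delta$ memberships have changed. Hence (2) now holds with the bound $16s\Delta$, and $\sigma_v(g)=n_v(T)$ for all $v$.

*Filling.* For each $v$, assign the tuples with value $v$, in order, to the sets containing $v$, in order. This gives an $m$-unique partition.

Fix a good cut $c$. Call a tuple *displaced* if exactly one of the following holds: it belongs to $T_c$, or its group has index at most $\lfloor c/m\rfloor$. The number of displaced tuples is the left side of (2), and every straddling group contains one. □

### 5.2 The Multidimensional Bound

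**THEOREM 2.** *For every $d\ge1$, every $m$-eligible $T$, and every $W\ge\max\{1,\mathrm{opt}_m(T)\}$,*
$$\mathrm{sta}_m(T)\le13\,d\,4^d\,(s^2W)^{1/d}\,n^{1-1/d}.$$

**PROOF.** Let $x=(n/(s^2W))^{1/d}$ and $k=\lceil x\rceil$. On each of the first $d-1$ axes, mark the coordinates of ranks $\lceil in/k\rceil$ for $1\le i<k$. The marked points and the open intervals that they delimit form at most $2k-1$ *slabs*. Each open slab contains at most $n/k$ tuples. A *tube* is a product of one slab from each of these axes with the whole last axis.

Sort the tuples lexicographically by the key consisting of their $d-1$ slab indices followed by $t[d]$. If a cut does not separate equal keys, its prefix is a disjoint union of at most $d$ products of intervals. By (1), the cut is good for $\Delta=dW$. Take the partition given by Lemma 2. If $x<1$, the claimed bound exceeds $n$ and we are done. So assume $x\ge1$, which gives $k\le2x$.

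Fix a query box $R$. Consider the cuts between consecutive tubes and, within each tube, the two cuts delimiting the tuples whose last coordinate satisfies the query. These are at most $3(2k)^{d-1}$ good cuts. Since a group has at most $s$ tuples, the groups straddling them contain at most $48ds^2W(2k)^{d-1}$ tuples.

Any other group lies in one tube. Its last coordinates are all below, all inside, or all above the last side of $R$. It is therefore settled, unless one of its slabs is only partly covered by the corresponding side of $R$. Such slabs are open, and each axis has at most two. By (F2), the interval length is at most
$$\frac{2dn}{k}+48ds^2W(2k)^{d-1}\le(2d+12d4^d)\,\frac nx,$$
where we used $s^2Wx^{d-1}=n/x$. This proves the claim. □

## 6. THE LIFTING TECHNIQUE

Table 1 has two useful features. Each row and each column is a legal group, and a tuple's position in the Latin rectangle can be read off from its QI values, one attribute at a time. This section reproduces both features in $d$ dimensions, the second one approximately.

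### 6.1 Blocks

Let $q=m+1$. A *label* is a pair $(j,w)$ with $j\in\{1,\dots,m\}$ and $w\in\mathbb Z_q$. A tuple $t$ with label $(j(t),w(t))$ receives the sensitive value
$$\tau(t)=j(t)+w(t)\pmod q.$$

A *row group* has one tuple of each label $(j,w)$ for a fixed $j$, and its signature is $\mathbb Z_q$. A *column group* has one tuple of each label $(j,w)$ for a fixed $w$, and its signature is $\mathbb Z_q\setminus\{w\}$. Any partition into such groups is $m$-unique.

Let $H=\mathbb Z^{m+q}$, with standard basis vectors $\alpha_1,\dots,\alpha_m$ and $\beta_w$ $(w\in\mathbb Z_q)$, and with the $\ell_1$ norm $|\cdot|$. We encode the label of $t$ as $\ell(t)=\alpha_{j(t)}+\beta_{w(t)}$. A *line in direction $i$* is obtained by fixing all coordinates except the $i$-th.

**DEFINITION 4 ($\varepsilon$-BLOCK).** An *$\varepsilon$-block* is a finite nonempty set of labeled tuples with QI vectors in some grid $\{0,\dots,a-1\}^d$, together with maps $h_1,\dots,h_d:\{0,\dots,a-1\}\to H$, such that:

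* **(B1)** all $mq$ labels are equally frequent;
* **(B2)** the tuples on each line can be partitioned into row groups and column groups;
* **(B3)** with $z(t)=\sum_ih_i(t[i])$, the average of $|z(t)-\ell(t)|$ is at most $\varepsilon$. □

**EXAMPLE 1.** For $d=2$, place one tuple with label $(j,w)$ at the point $(j,w)$. Set $h_1(0)=0$, $h_1(j)=\alpha_j$ and $h_2(w)=\beta_w$. This is a 0-block. For $m=2$ it is Table 1. □

### 6.2 Construction

**LEMMA 3.** *An $\varepsilon$-block exists for all $d\ge3$, $m\ge2$ and $\varepsilon>0$.*

The plan is to take coordinates in $H$, and to spread each label $(j,w)$ over many points whose coordinates sum to $\alpha_j+\beta_w$. This gives (B3) with no error. We then obtain (B2) by a correction small enough to keep (B3).

**PROOF.** For $x=(x_1,\dots,x_d)\in H^d$, write $\Sigma x=x_1+\dots+x_d$. For a finitely supported function $f:H^d\to\mathbb Q$, define
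$$\|f\|=\sum_x|f(x)|\,(1+|\Sigma x|).$$
Let $E_i^h$ be the operator that translates a function by $h\in H$ in coordinate $i$. These operators commute, and $(E_i^h-1)f$ sums to zero on every line in direction $i$. We abbreviate $E_d^h$ to $E^h$.

Let $\rho$ be the uniform probability distribution on
$$\{x:\ x_1,\dots,x_{d-1}\in\{0,\dots,L-1\}^{m+q},\ \ \Sigma x=0\}.$$
Then $\|E^h\rho\|=1+|h|$. Moreover, for fixed $g_1,\dots,g_d\in H$,
$$\big\|E_1^{g_1}\cdots E_d^{g_d}\rho-E^{g_1+\dots+g_d}\rho\big\|\to0\quad\text{as }L\to\infty. \tag{3}$$
Indeed, both distributions are supported on $\Sigma x=\sum_ig_i$. Their first $d-1$ coordinates are uniform on two cubes of side $L$ that differ by a fixed translation.

*Step 1: a function with zero line sums.* Fix a label $(j,w)$, and write $\alpha=\alpha_j$, $\beta=\beta_w$. For a positive integer $N$, put
$$S_i=\frac1{N^2}\sum_{u,v=0}^{N-1}E_i^{u\alpha+v\beta},\qquad
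\eta_{jw}=(E_1^\alpha-1)(E_2^\beta-1)\prod_{i=3}^d(1-S_i)\,\rho .$$
The $i$-th factor makes all line sums in direction $i$ vanish. Hence $\eta_{jw}$ sums to zero on every line.

*Step 2: it is close to a second difference.* Let $D=(E^\alpha-1)(E^\beta-1)$ and $S=S_d$. For fixed $N$, expanding the product and applying (3) to each term gives
$$\|\eta_{jw}-D(1-S)^{d-2}\rho\|\to0\quad\text{as }L\to\infty.$$
Telescoping gives $DS=N^{-2}(E^{N\alpha}-1)(E^{N\beta}-1)$. Therefore
$$D\rho-D(1-S)^{d-2}\rho=\frac{(E^{N\alpha}-1)(E^{N\beta}-1)}{N^2}\sum_{i=0}^{d-3}(1-S)^i\rho .$$
The right side is a combination of functions $E^h\rho$ with $|h|\le2dN$, and the absolute values of its coefficients sum to at most $2^d/N^2$. Its norm is thus at most $2^d(1+2dN)/N^2$, for every $L$.

Let $\delta=\varepsilon/(2+2mq)$. Choosing first $N$ and then $L$ large enough, we obtain for all labels simultaneously
$$\eta_{jw}=(E^{\alpha_j}-1)(E^{\beta_w}-1)\rho+\theta_{jw},\qquad\|\theta_{jw}\|\le\delta .$$

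*Step 3: nonnegative densities.* Put $\kappa(x)=\sum_{j,w}|\theta_{jw}(x)|$, and define
$$f_{jw}=E^{\alpha_j+\beta_w}\rho+\theta_{jw}+\kappa\ \ge0. \tag{4}$$
By Step 2, the same function can be written as
$$f_{jw}=\eta_{jw}+\big(E^{\alpha_j}\rho-\rho+\kappa\big)+E^{\beta_w}\rho. \tag{5}$$
Let $M$ be a common denominator of all values $f_{jw}(x)$. Place $Mf_{jw}(x)$ tuples with label $(j,w)$ at $x$. Only finitely many elements of $H$ occur as coordinates. Number them $0,\dots,a-1$, and let each $h_i$ map a number back to its element. A tuple placed at $x$ then has $z(t)=\Sigma x$.

*Step 4: verification.* By (5), each label occurs $M(1+\sum_x\kappa(x))$ times. This proves (B1), and shows that there are at least $Mmq$ tuples.

Fix a line, and let $c(j,w)$ count its tuples with label $(j,w)$. By (5) and Step 1, $c(j,w)=A_j+A'_w$ for some numbers $A_j,A'_w$. Let $j_0$ minimize $A_j$. Then $A_j-A_{j_0}=c(j,w)-c(j_0,w)$ is a nonnegative integer. Form that many row groups for each $j$, and $c(j_0,w)$ column groups for each $w$. This uses every tuple on the line once, proving (B2).

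The first term of (4) is supported on $\Sigma x=\alpha_j+\beta_w$. Everywhere, $|\Sigma x-\alpha_j-\beta_w|\le2(1+|\Sigma x|)$. Since $\|\kappa\|\le mq\delta$,
$$\sum_t|z(t)-\ell(t)|\le2M\sum_{j,w}\|\theta_{jw}+\kappa\|\le2Mmq(1+mq)\delta=Mmq\,\varepsilon .$$
This proves (B3). □

## 7. INVARIANT VS. NON-INVARIANT STAT. DB.

Take an $\varepsilon$-block with $n_0$ tuples and side $a$. For integers $k,r\ge1$, let $T_{k,r}$ consist of $k^d$ translates of the block, called *tiles*, by the vectors in $\{0,a,\dots,(k-1)a\}^d$, with each tuple repeated $r$ times. The table has $n=n_0rk^d$ tuples, and it is $m$-eligible by (B1). We extend the maps $h_i$ with period $a$, so that (B1) and (B3) hold for the whole table.

Section 7.1 builds an accurate StatDB for this table. Section 7.2 shows that no invariant StatDB comes close.

### 7.1 Two Signatures per Tuple

Define the *pool* as the set of all partitions of $T_{k,r}$ into row groups and column groups. Each tuple has only two signatures across the pool. Our StatDB publishes the labels before the first query. In effect, the adversary receives the whole pool, with the members and signature of every group, and later answers reveal nothing further.

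**LEMMA 4.** *Among the assignments of sensitive values consistent with the whole pool, exactly a $1/m$ fraction give tuple $t$ the value $v$, for each $v\in\mathbb Z_q\setminus\{w(t)\}$.*

**PROOF.** By (B1), every row group and every column group occurs in some partition of the pool. Suppose $t$ and $t'$ have the same label. Replacing $t$ by $t'$ in a row group gives another row group. Both must contain each value of $\mathbb Z_q$ once, so a consistent assignment gives $t$ and $t'$ the same value.

The consistent assignments therefore correspond exactly to the $m\times q$ arrays whose rows are orderings of $\mathbb Z_q$ and whose column $w$ is an ordering of $\mathbb Z_q\setminus\{w\}$. Permuting rows preserves this family. So the unique occurrence of $v$ in column $w$ lies in each row equally often. □

Thus the adversary's confidence, measured over all consistent tables, is exactly $1/m$. By (F1), any StatDB answering from the pool is $m$-safe.

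**LEMMA 5.** *Every query has a partition in the pool whose result interval has length at most $2^dn_0r$. The length is zero if the query leaves some QI attribute unconstrained.*

**PROOF.** Treat each tile separately, regarding it as a cube. Suppose that, for some $i$, the $i$-th side of the query box contains the $i$-th side of the tile. Use (B2) to group the tile along its lines in direction $i$. Each MBR is then contained in the box or disjoint from it. This case covers all tiles when an attribute is unconstrained.

Group every other tile along direction 1. If it is disjoint from the box, its groups are settled. Otherwise, on every axis, its side contains an endpoint of the corresponding side of the box. At most $2^d$ tiles have this property, and each has $n_0r$ tuples. Now apply (F2). □

The guarantee also survives an adversary who knows the algorithm and has a uniform prior on all $s^n$ assignments. Fix the QI values and labels in advance. Call an assignment *regular* if it depends only on the label, through an $m\times q$ Latin rectangle on some $q$ values. Use the partitions of Lemma 5 on regular assignments, and answer $[0,n]$ otherwise.

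All answers are then determined by whether the assignment is regular and, if it is, by the set of values in each column. Given this information, the posterior is invariant under row permutations in the regular case, and under renaming of the domain otherwise. The confidence is $1/m$ or $1/s$, respectively.

### 7.2 One Signature per Tuple

Let $\zeta=e^{2\pi\sqrt{-1}/q}$ and $\gamma=2\sin(\pi/q)$, so that $|1-\zeta^u|\ge\gamma$ for all nonzero $u\in\mathbb Z_q$. Let $b\ge1$ bound all norms $|h_i(y)|$. A *slice query* is a query $(R,\{v\})$ with $R$ a nonempty slice and $v\in\mathbb Z_q$. There are at most $dkaq$ of them.

**LEMMA 6.** *In every 2-invariant StatDB for $T_{k,r}$, the interval lengths of the slice queries sum to at least*
$$\Big(\frac\gamma m-2\varepsilon\Big)\frac nb .$$

The idea is that $\sum_t\zeta^{j(t)}$ nearly vanishes on any bucket that is balanced on all slices, whereas it is large on the whole table.

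**PROOF.** For a bucket $B$, let $I_B=\sum_Re_B(R)$, summed over the nonempty slices. By Lemma 1, the total length is at least $\sum_B|K_B|\,I_B$.

Fix $B$. For $u\in K_B$, let $B_u$ be its set of tuples with value $u$, and define
$$Y_u=\sum_{t\in B_u}\ell(t),\qquad Z_u=\sum_{t\in B_u}z(t),\qquad J_u=\sum_{t\in B_u}|z(t)-\ell(t)|,\qquad P_u=\sum_{t\in B_u}\zeta^{j(t)} .$$
Take distinct $u,v\in K_B$, and let $R_{i,y}$ denote the slice $t[i]=y$. Since $z$ is a sum of one-attribute functions,
$$Z_u-Z_v=\sum_{i,y}h_i(y)\big(n_u(B\cap R_{i,y})-n_v(B\cap R_{i,y})\big).$$
Thus $|Z_u-Z_v|\le bI_B$, and so
$$|Y_u-Y_v|\le bI_B+J_u+J_v. \tag{6}$$

Define an additive map $\chi:H\to\mathbb C$ by $\chi(\alpha_j)=\zeta^j$ and $\chi(\beta_w)=-\zeta^{v-w}$. It satisfies $|\chi(h)|\le|h|$. Because $w(t)=\tau(t)-j(t)$ in $\mathbb Z_q$,
$$\chi(\ell(t))=\big(1-\zeta^{v-\tau(t)}\big)\zeta^{j(t)}.$$
Hence $\chi(Y_v)=0$ and $\chi(Y_u)=(1-\zeta^{v-u})P_u$. Together with (6), this gives
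$$\gamma|P_u|\le bI_B+J_u+J_v. \tag{7}$$

Since $|K_B|\ge2$, we may order $K_B$ cyclically and take $v$ to be the successor of $u$. Sum (7) over all $u\in K_B$ and all buckets. By the triangle inequality and (B3),
$$\gamma\,\Big|\sum_t\zeta^{j(t)}\Big|\le b\sum_B|K_B|\,I_B+2\varepsilon n .$$
Finally, (B1) gives $\sum_t\zeta^{j(t)}=\frac nm(\zeta+\dots+\zeta^{q-1})=-\frac nm$. The lemma follows. □

**EXAMPLE 2.** For the block of Example 1, $\varepsilon=0$, $b=1$ and $n=mqrk^2$. There are $(m+q)kq$ slice queries, so their average length is at least
$$\frac{2\sin(\pi/(m+1))}{2m+1}\;rk.$$
For $m=2$ and $r=1$, this is the bound $\sqrt3\,k/5$ of Section 1.1. □

**THEOREM 3.** *For all $d,m\ge2$ there are constants $n_0$ and $c>0$ with the following property. For all integers $k,r\ge1$, there is an $m$-eligible table with $n_0rk^d$ tuples and $m+1$ sensitive values such that:*

1. *an $m$-safe StatDB using only $m$-unique partitions, with two signatures per tuple, has width at most $2^dn_0r$, and is exact on all queries constraining fewer than $d$ QI attributes;*
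2. *every 2-invariant StatDB has average interval length at least $c\,rk^{d-1}$ on the slice queries.*

**PROOF.** Take an $\varepsilon$-block with $\varepsilon=\gamma/(4m)$, from Example 1 or Lemma 3, and form $T_{k,r}$. Part 1 follows from Lemmas 4 and 5. By Lemma 6, the average in Part 2 is at least $\gamma n_0rk^d/(2mb\cdot dkaq)$. The numbers $n_0$, $a$ and $b$ depend only on $d$ and $m$. □

## 8. STAT. DB. WITH EXACTLY m VALUES

The hard tables use one value more than privacy requires. The extra value is necessary.

**LEMMA 7.** *If $s=m$ and $T$ is $m$-eligible, then $\mathrm{dyn}_m(T)\le(2d+1)\,m\cdot\mathrm{opt}_m(T)$.*

**PROOF.** Every value occurs $n/m$ times, and every signature is the whole domain. So any collection of $m$-unique partitions is invariant. Let $W=\mathrm{opt}_m(T)$. Safety forces $p_t(v)=1/m$. By (1), a product of intervals containing $x$ tuples has at least $x/m-W$ tuples of each value.

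Given a query box, split its complement into at most $2d$ products of intervals, according to the first violated bound. Form as many groups as possible inside the box and inside each piece. These groups are settled, and at most $(2d+1)mW$ tuples remain. The remainder has equally many tuples of each value, so it can be grouped too. Apply (F2). □

**LEMMA 8.** *Let $s=m$. Place $r$ tuples at each point $x\in\{0,\dots,km-1\}^d$, with value $\sum_ix_i\bmod m$. This $m$-eligible table satisfies*
$$\mathrm{opt}_m(T)\le m^dr,\qquad \mathrm{dyn}_m(T)\ge r,\qquad \mathrm{sta}_m(T)\ge rk^{d-1}/d\quad(d\ge2).$$

**PROOF.** Consider the $m$ assignments obtained by adding a constant to all values modulo $m$. Returning the smallest and largest of their answers is $m$-safe. The grid points of a box split into axis-parallel runs of $m$ consecutive points and fewer than $m^d$ other points. A run contributes equally under all $m$ assignments, which proves the first bound.

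The second bound is Lemma 1 for a box containing one grid point.

For the third, the tuples of a group lie at distinct points, so each of the $n/m$ groups is split by one of the $dkm$ slices. Some slice $R$ therefore splits at least $n/(dkm^2)\ge rk^{d-1}/d$ groups. In each of them, the value 0 can be moved inside or outside $R$. Apply (F1) to $(R,\{0\})$. □

**PROOF OF THEOREM 1.** The upper bounds follow from Theorem 2, Lemma 7 and $\mathrm{dyn}_m\le\mathrm{sta}_m$.

For $s>m$, take $W_0=2^dn_0$ and apply Theorem 3 with
$$r=\lfloor W/W_0\rfloor,\qquad k=\big\lfloor(n/(n_0r))^{1/d}\big\rfloor.$$
Both are at least 1. The table has at most $n$ tuples and satisfies $\mathrm{opt}_m\le W$. Every $m$-invariant StatDB is 2-invariant, so
$$\mathrm{sta}_m\ge\mathrm{dyn}_m\ge crk^{d-1}=\Omega(W^{1/d}n^{1-1/d}).$$

For $s=m$, take $W_0=m^d$ and apply Lemma 8 with $r=\lfloor W/W_0\rfloor$ and $k=\lfloor(n/(m^dr))^{1/d}\rfloor$. □

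## 9. CONCLUSIONS AND FUTURE WORK

For a fixed schema and confidence $1/m$, we have determined how far the width of optimally bucketized dynamic anonymization can be improved. With exactly $m$ sensitive values, it is within a constant factor of the best safe StatDB on every eligible table. With one more value and $d\ge2$, its worst case is that of a static release, and a second signature per tuple can reduce the width by a factor of order $n^{1-1/d}$. By Theorem 2, no safe StatDB of width at least 1 gains more.

Three questions remain. First, our bounds do not match in their dependence on $m$, $s$ and $d$. Second, our accurate StatDB exploits the structure of the hard tables, and it is open whether an efficiently checkable relaxation of invariance approaches $\mathrm{opt}_m(T)$ on every table. Finally, our adversary knows only QI values, as in [16]. The lower bound continues to hold for invariant systems under stricter privacy requirements, but the best accuracy without invariance may then be different.

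## REFERENCES

[1] C. C. Aggarwal. On k-anonymity and the curse of dimensionality. In *VLDB*, 2005.

[2] B. Chazelle and E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete & Computational Geometry*, 4, 1989.

[3] I. Dinur and K. Nissim. Revealing information while preserving privacy. In *PODS*, 2003.

[4] P. C. Fishburn, J. C. Lagarias, J. A. Reeds, and L. A. Shepp. Sets uniquely determined by projections on axes II: Discrete case. *Discrete Mathematics*, 91, 1991.

[5] S. R. Ganta, S. P. Kasiviswanathan, and A. Smith. Composition attacks and auxiliary information in data privacy. In *KDD*, 2008. arXiv:0803.0032.

[6] L. Hajdu and R. Tijdeman. Algebraic aspects of discrete tomography. *Journal für die reine und angewandte Mathematik*, 534, 2001.

[7] Y. He, S. Barman, and J. F. Naughton. Preventing equivalence attacks in updated, anonymized data. In *ICDE*, 2011.

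[8] D. Kifer and J. Gehrke. Injecting utility into anonymized datasets. In *SIGMOD*, 2006.

[9] D. E. Knuth. Two-way rounding. *SIAM Journal on Discrete Mathematics*, 8, 1995.

[10] S. Muthukrishnan and A. Nikolov. Optimal private halfspace counting via discrepancy. In *STOC*, 2012.

[11] P. D. Proinov. Discrepancy and integration of continuous functions. *Journal of Approximation Theory*, 52, 1988.

[12] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[13] R. C.-W. Wong, A. W.-C. Fu, K. Wang, and J. Pei. Minimality attack in privacy preserving data publishing. In *VLDB*, 2007.

[14] X. Xiao and Y. Tao. Anatomy: Simple and effective privacy preservation. In *VLDB*, 2006.

[15] X. Xiao and Y. Tao. m-Invariance: Towards privacy preserving re-publication of dynamic datasets. In *SIGMOD*, 2007.

[16] X. Xiao and Y. Tao. Dynamic anonymization: Accurate statistical analysis with privacy preservation. In *SIGMOD*, 2008.

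[17] C. Yao, X. S. Wang, and S. Jajodia. Checking for k-anonymity violation by views. In *VLDB*, 2005.
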